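# Weight Matrices for Which an Analog Neural Network Has No Periodic Trajectory under Any Activation Function

Claude

*Autonomous unpublished manuscript*

## 1 Neural Network Model

We study the network

$$\dot u=-u+d+Wg(u) \tag{1.1}$$

with $u,d\in\mathbb R^n$ and $W\in\mathbb R^{n\times n}$. The *activation function* $g$ acts on each coordinate. It may be any $C^\infty$ function on $\mathbb R$, monotone or not. At times we also allow a positive diagonal matrix $T=\mathrm{diag}(\tau_j)$ of time constants:

$$T\dot u=-u+d+Wg(u). \tag{1.2}$$

The classical energy function of Cohen and Grossberg [4] and Hopfield [9] requires a symmetric $W$ and an increasing $g$. While relating (1.1) to convex quadratic programming, Adler and Verma [1] gave a second energy function, built from the dual program. It requires $-W$ to be positive semi-definite, but asks for no monotonicity. It therefore covers non-monotone activation functions, such as those proposed for associative memory [14].

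This paper asks which other weight matrices exclude periodic trajectories regardless of the activation function. We answer the question for every real $W$. The network (1.1) has this property if and only if each irreducible block of $W$ is either

- a positive semi-definite symmetric matrix with its rows multiplied by nonzero numbers, or
- a matrix of rank two with zero diagonal.

Apart from one family with planar dynamics, the dual energy function thus accounts for every case. The answer cannot be read off the linearizations: some networks have periodic trajectories although no activation function gives them a Hopf bifurcation.

We add three results for irreducible $W$. When no diagonal entry is zero, we extend the criterion to (1.2), except for one boundary case. When some diagonal entry is nonzero and the criterion for (1.1) fails, a positive multiple of any prescribed non-monotone $g$ produces a periodic trajectory for some $d$. If such a $W$ is also symmetric, a suitable $g$ produces an attracting one.

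## 2 Classification Problem

By a *periodic trajectory* we mean a nonconstant periodic solution.

**Definition 2.1** The pair $(T,W)$ is *quiet* if (1.2) has no periodic trajectory for any $g$ and $d$. The matrix $W$ is quiet if $(I,W)$ is.

**Problem 2.2** Find all quiet matrices.

Draw an arc $k\to j$ when $j\ne k$ and $w_{jk}\ne0$. The matrix is *irreducible* if this graph is strongly connected, which includes the case $n=1$. We write $W[K]$ for the principal submatrix on an index set $K$. The *blocks* of $W$ are its principal submatrices on the strong components.

**Definition 2.3** $W$ is of *dual type* if $\Gamma W=-Q$ for a nonsingular diagonal $\Gamma$ and a symmetric positive semi-definite $Q$. It is of *planar type* if it has rank two and zero diagonal.

When looking for periodic trajectories we may use a subnetwork, a separate function for each neuron, and a leak of either sign.

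**Lemma 2.4** *Suppose that*

**(i)** $\epsilon\neq0$ *and* $c\in\mathbb R^K$,

**(ii)** $g_j\in C^\infty$ *for* $j\in K$, *and*

**(iii)** *the following system has a periodic trajectory:*

$$T[K]\,\dot u=-\epsilon u+c+W[K]\,\big(g_j(u_j)\big)_{j\in K}. \tag{2.3}$$

*Then* $(T,W)$ *is not quiet.*

**Proof :** Replace $t$ by $t/\epsilon$ and divide $c$ and the $g_j$ by $\epsilon$. This makes $\epsilon=1$. For $j\notin K$ put $g_j=0$. The equation of such a neuron is stable and linear with periodic forcing, so it has a solution of the same period.

Now add constants to the coordinates so that their ranges become disjoint. This only changes the constant term and translates the $g_j$. A single bounded smooth $g$ then agrees with each $g_j$ near the range of $u_j$. ∎

In particular, quietness passes to principal submatrices and is unaffected by multiplying columns by nonzero numbers.

Throughout, $s\in\mathbb R^n$ is a vector of slopes and $S=\mathrm{diag}(s)$.

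**Corollary 2.5** *If* $(T,W)$ *is quiet, then* $\det(I+i\omega T-WS)\ne0$ *for all* $s$ *and all* $\omega>0$. *If* $W$ *is quiet, then every eigenvalue of every* $WS$ *is real or purely imaginary.*

**Proof :** Use $g_j(\xi)=s_j\xi$ in Lemma 2.4. Take $\epsilon=1$ for the first statement. For the second, take $\epsilon$ to be the real part of an offending eigenvalue. ∎

## 3 Absence of Oscillation

We first show that both types are quiet.

### 3.1 Dual Type

The next proposition is the argument of [1, Proposition 3.4], adapted to row scalings, time constants and arbitrary starting points. For $T=I$ its assumptions say exactly that $W$ is of dual type.

**Proposition 3.1** *Suppose that*

**(i)** $\Gamma W=-Q$ *with* $\Gamma$ *nonsingular diagonal and* $Q$ *symmetric, and*

**(ii)** $Z=TQ+QT$ *is positive semi-definite and has the same rank as* $Q$.

*Then* $\dot u\to0$ *along every bounded trajectory of (1.2). In particular,* $(T,W)$ *is quiet.*

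**Proof :** If $Qy=0$, then $y^TZy=0$, so $QTy=Zy=0$. Hence $\ker Z=\ker Q$, and $T$ commutes with the orthogonal projector $P=I-QQ^+$ onto this kernel. Here $Q^+$ is the pseudo-inverse.

Put $v=\Gamma(u-d)$, so that $T\dot v=-v-Qg(u)$. Then $TP\dot v=-Pv$, and $P\dot v$ decays exponentially. Consider the energy

$$f=\tfrac12v^TQ^+v+\sum_j\gamma_j\int_0^{u_j}g(\xi)\,d\xi . \tag{3.4}$$

With $y=Q^+\dot v$ we have $\dot v=Qy+P\dot v$, and

$$\dot f=\dot v^T\big(Q^+v+g(u)\big)=\dot v^T\big(-Q^+T\dot v+Pg(u)\big)=-\tfrac12y^TZy+(P\dot v)^Tg(u).$$

Along a bounded trajectory $f$ is bounded and the last term is integrable. The vector $y$ lies in the range of $Q$, where $Z$ is positive definite. So $y$ is square integrable, and therefore so is $\dot u$. Since $\ddot u$ is bounded, $\dot u\to0$. ∎

### 3.2 Planar Type

**Proposition 3.2** *A matrix of planar type is quiet.*

**Proof :** Write $W=AB^T$ with $A$ and $B$ of size $n\times2$. The component of $u-d$ orthogonal to the range of $A$ decays. So a periodic trajectory has the form $u=d+Ay$, where

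$$\dot y=-y+B^Tg(d+Ay).$$

The divergence of this planar field is $-2+\sum_jw_{jj}g'(u_j)=-2$. Bendixson's criterion excludes a closed orbit. ∎

## 4 Oscillation

For the converse we need three lemmas. A polynomial is *multi-affine* if it has degree at most one in each variable. A property holds *generically* if it holds off the zero set of a nonzero polynomial. Put

$$p(s)=\det(I-WS),\qquad N(s)=(I-WS)^{-1}W,\qquad C_{jk}=pN_{jk}.$$

Writing $\partial_l=\partial/\partial s_l$, we have

$$\partial_lN_{jk}=N_{jl}N_{lk},\qquad \partial_j\log p=-N_{jj}. \tag{4.5}$$

**Lemma 4.1** *Suppose that* $W$ *is irreducible and* $n\ge2$. *Then each* $C_{jk}$ *is a nonzero multi-affine polynomial. Moreover,*

$$\chi(\lambda,s):=\det(\lambda I-WS)=\lambda^{n-r}\chi_0(\lambda,s),$$

*where* $\chi_0$ *is an irreducible polynomial, monic of degree* $r\geq1$ *in* $\lambda$.

**Proof :** The variable $s_l$ occurs only in column $l$ of $I-WS$. Hence $p$ is multi-affine, and by Cramer's rule so is $C_{jk}$.

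The series $N=W+WSW+\cdots$ expresses $N_{jk}$ as a sum over walks of positive length from $k$ to $j$, with diagonal entries counted as loops. The interior vertices of a shortest such walk appear in order of their distance from $k$. No other walk contributes the same monomial, so $N_{jk}\not\equiv0$. By (4.5), $p$ is nonconstant.

Two nonconstant factors of $p$ with product $p$ would involve disjoint sets of variables. This would give $0=\partial_j\partial_k\log p=-N_{jk}N_{kj}$ for some $j,k$, which is impossible. So $p$ is irreducible, and so is its homogenization $\chi_0$. ∎

For a fixed $j$ and $s$, define $a_m=[(WS)^{m-1}W]_{jj}$. Thus

$$a_1=w_{jj},\qquad a_2=\sum_kw_{jk}w_{kj}s_k,$$

and for large $|\lambda|$,

$$\chi(\lambda,s+te_j)=\chi(\lambda,s)\Big(1-t\sum_{m\ge1}a_m\lambda^{-m}\Big). \tag{4.6}$$

**Lemma 4.2** *Suppose that* $a_m$ *is the first nonzero term of this sequence. If* $m\ge2$, *a change of* $s_j$ *gives* $WS$ *a nonreal eigenvalue. If* $m\ge3$, *a change of* $s_j$ *gives it an eigenvalue on neither axis.*

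**Proof :** Put $\lambda=|a_mt|^{1/m}\zeta$ and let $a_mt\to-\infty$. The last factor of (4.6) tends to $1+\zeta^{-m}$, locally uniformly for $\zeta\neq0$. By Hurwitz's theorem, there is an eigenvalue whose argument tends to $\pi/m$. ∎

The third lemma is a form of Hopf's continuation argument in which the leak is an unknown. For a $2\pi$-periodic function $x$, let $\langle x\rangle$ be its mean and let $\Pi x=x-\langle x\rangle$.

**Lemma 4.3** *Suppose that*

**(i)** $\epsilon_0+i\omega_0$, *with* $\omega_0>0$, *is an algebraically simple eigenvalue of* $WS$, *with eigenvector* $q$,

**(ii)** $\epsilon_0+ik\omega_0$ *is not an eigenvalue for any integer* $k\ge2$, *and*

**(iii)** *the functions* $h_j(\xi,\delta)$ *are smooth, with* $h_j(\xi,0)=s_j\xi$.

*Then for small* $\delta$ *there are numbers* $\epsilon,\omega$ *and a* $2\pi$*-periodic function* $u$ *of mean zero such that*

$$\omega\dot u=-\epsilon u+Wx,\qquad x_j=\Pi\,h_j(u_j,\delta). \tag{4.7}$$

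*As* $\delta\to0$, *they tend to* $\epsilon_0$, $\omega_0$ *and, in* $C^1$, *to* $u^0=\mathrm{Re}(qe^{it})$.

**Proof :** The expression $\omega\dot u+\epsilon u-Wx$ defines a smooth map from periodic $C^1$ functions of mean zero, together with $(\epsilon,\omega,\delta)$, to periodic continuous functions of mean zero. It vanishes at $(u^0,\epsilon_0,\omega_0,0)$.

Its derivative in $u$ there is $L=\omega_0\,d/dt+\epsilon_0I-WS$. This is an isomorphism plus a compact operator, so it is Fredholm of index zero. The constant Fourier mode is absent, so (i) and (ii) show that $\ker L$ is spanned by $u^0$ and $\dot u^0$. Since the eigenvalue is simple, $\ker L$ meets the range of $L$ only in zero and is therefore a complement to it.

The derivatives in $\epsilon$ and $\omega$ are $u^0$ and $\dot u^0$. So the derivative in $(u,\epsilon,\omega)$ is onto, with a finite-dimensional kernel, and the implicit function theorem applies. ∎

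The means removed in (4.7) only contribute a constant term. By Lemma 2.4, a nonconstant solution with $\epsilon\ne0$ shows that $W$ is not quiet.

### 4.1 Nonzero Diagonal

In this case the linear conditions of Corollary 2.5 are enough.

**Proposition 4.4** *Suppose that*

**(i)** $W$ *is irreducible and has no zero diagonal entry, and*

**(ii)** $\det(I+i\omega T-WS)\ne0$ *for all* $s$ *and all* $\omega>0$.

*Then* $\Gamma W=-Q$ *for a nonsingular diagonal* $\Gamma$ *and a symmetric* $Q$ *such that* $TQ+QT$ *is positive semi-definite.*

**Proof :** The case $n=1$ is trivial. Changing the signs of columns of $W$ affects neither the assumptions nor the conclusion, so let all $w_{jj}<0$. Put

$$N(z,s)=(I+zT-WS)^{-1}W.$$

Adding $t$ to $s_k$ multiplies $\det(I+zT-WS)$ by $1-tN_{kk}$, and

$$N_{jj}(z,s+te_k)=N_{jj}+\frac{N_{jk}N_{kj}}{1/t-N_{kk}}. \tag{4.8}$$

*Step 1: the sign of the imaginary part.* The polynomial $c(z,s)=\det(I+zT-WS)N_{jj}(z,s)$ has degree $n-1$ in $z$, and its leading coefficient does not depend on $s$. We have $c(z,0)=w_{jj}\prod_{k\ne j}(1+z\tau_k)$, which shares no root with $c(-z,0)$. So the resultant of $c(z,s)$ and $c(-z,s)$ is not identically zero. For generic $s$, therefore, $N_{jj}(i\omega,s)\neq0$ for all $\omega>0$.

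Nor can $N_{jj}(i\omega,s)$ be a nonzero real number, since adding its reciprocal to $s_j$ would contradict (ii). So its imaginary part has constant sign. As $\omega\to\infty$ we have $N_{jj}\sim w_{jj}/(i\omega\tau_j)$, so this sign is positive. By continuity,

$$\mathrm{Im}\,N_{jj}(i\omega,s)\ge0\quad\text{for all } s \text{ and all }\omega>0, \tag{4.9}$$

with strict inequality for generic $s$.

*Step 2: sign symmetry.* Take a generic $s$, indices $j\ne k$, and $z=i\omega$. Apply (4.9) to (4.8) and let $1/t$ tend to $\mathrm{Re}\,N_{kk}$. This gives

$$\mathrm{Im}\,N_{jj}\;\mathrm{Im}\,N_{kk}+\mathrm{Re}(N_{jk}N_{kj})\ge0 .$$

As $\omega\to0$ the first term vanishes. Hence $C_{jk}C_{kj}\ge0$ generically, and so on all of $\mathbb R^n$.

*Step 3: symmetry.* Multi-affine polynomials have no repeated factors. Suppose that an irreducible real polynomial $f$ divides just one of $C_{jk}$ and $C_{kj}$. Then $C_{jk}C_{kj}=fh$ with $f$ and $h$ coprime. Let $s_l$ occur in $f$. For generic values of the other variables, $f$ has a simple real root in $s_l$ at which $h\ne0$. The product changes sign there, contrary to Step 2.

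Hence $N_{jk}(s)=\rho_{jk}N_{kj}(s)$ with constants $\rho_{jk}>0$, where $\rho_{jj}=1$. Differentiating by (4.5) gives $\rho_{jl}\rho_{lk}=\rho_{jk}$. With $\gamma_j=\rho_{1j}$, the matrix $\Gamma N(s)$ is therefore symmetric. At $s=0$ this says that $Q=-\Gamma W$ is symmetric.

*Step 4: semi-definiteness.* Let $p(s)\ne0$ and $x=(I-SW)^{-1}e_1$. Then $N(s)e_1=Wx$. Also $(I-WS)^T=\Gamma(I-SW)\Gamma^{-1}$ and $\gamma_1=1$, so $e_1^T(I-WS)^{-1}=x^T\Gamma$. Dividing (4.9) by $\omega$ and letting $\omega\to0$ gives

$$0\le\frac{\partial N_{11}}{\partial z}(0,s)=-e_1^T(I-WS)^{-1}TN(s)e_1=x^TTQx .$$

It remains to see that a generic $x$ arises in this way. Define $s(x)$ by $s_k=(x-e_1)_k/(Wx)_k$, so that $(I-SW)x=e_1$. For generic $s$ this formula inverts the map $s\mapsto x$, because $(Wx)_k=N_{k1}(s)\neq0$. So the rational function $p(s(x))$ is not identically zero, as required. Thus $x^TTQx\ge0$ for all $x$. ∎

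With equal time constants, one nonzero diagonal entry suffices.

**Proposition 4.5** *Suppose that*

**(i)** $W$ *is irreducible and has a nonzero diagonal entry, and*

**(ii)** *every eigenvalue of every* $WS$ *is real or purely imaginary.*

*Then* $W$ *is of dual type.*

**Proof :** Let $n\geq2$. Suppose some $WS$ has a nonreal eigenvalue. Then this holds on an open set of $s$, and by (ii) the polynomials $\chi_0(\lambda,s)$ and $\chi_0(-\lambda,s)$ share a root on that set. Their resultant vanishes identically. Both are irreducible, so $\chi_0(-\lambda,s)=(-1)^r\chi_0(\lambda,s)$. The coefficient of $\lambda^{r-1}$, which is $-\sum_jw_{jj}s_j$, then vanishes, contrary to (i).

So every $WS$ has a real spectrum. Since $N_{jj}\not\equiv0$, the numbers $a_m$ are not all zero for a suitable $s$. Lemma 4.2 now forces $w_{jj}\ne0$ for every $j$. Apply Proposition 4.4 with $T=I$. ∎

### 4.2 Zero Diagonal

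Here linear activation functions do not suffice. Consider

$$W=\begin{pmatrix}0&1&0&1\\1&0&0&0\\0&1&0&1\\0&0&1&0\end{pmatrix},\qquad \chi(\lambda,s)=\lambda^2(\lambda^2-s_1s_2-s_3s_4). \tag{4.10}$$

Every nonreal eigenvalue of every Jacobian $-I+WS$ has real part $-1$, so no Hopf bifurcation is possible. But this matrix has rank three, and the next proposition shows that it is not quiet. The idea is to make two neurons into a harmonic oscillator and to let the others compensate for the leak through the second harmonic.

**Proposition 4.6** *Suppose that*

**(i)** $W$ *is irreducible, has zero diagonal, and* $n\ge2$, *and*

**(ii)** $W$ *is quiet.*

*Then* $W$ *has rank two.*

**Proof :** Call $j$ and $k$ *partners* if $w_{jk}w_{kj}\ne0$. We use two facts.

**(A)** *If* $W[K]$ *is nonsingular, each* $j\in K$ *has exactly one partner in* $K$.

Otherwise we can choose $s$ with support exactly $K$ such that $a_1=a_2=0$. The coefficient $\pm\det W[K]\prod_{k\in K}s_k$ of $\chi$ depends on $s_j$, so some $a_m\ne0$ by (4.6). Lemma 4.2 then contradicts Corollary 2.5. It follows from (A) that all principal minors of odd order vanish.

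**(B)** *If* $M$ *has zero diagonal, rank at most two, and no zero row or column, then* $\Gamma M$ *is skew-symmetric for some nonsingular diagonal* $\Gamma$.

Indeed, write $m_{jk}=y_j^Tb_k$ with nonzero $y_j,b_k\in\mathbb R^2$. Since $y_k^Tb_k=0$, we have $b_k=\gamma_kRy_k$ with $\gamma_k\neq0$, where $R$ is the rotation by a right angle. Then $\gamma_jm_{jk}=\gamma_j\gamma_ky_j^TRy_k$, which is skew-symmetric. In particular, $M$ has rank exactly two and each of its arcs joins partners.

It is therefore enough to exclude rank at least three. Let $W$ be a counterexample of least order. Then $n\ge4$ by (A), and every proper irreducible principal submatrix has rank at most two.

*Step 1: the shape of* $W$. We claim that one of the following holds.

**(I)** $n=4$ and the graph of partners is connected.

**(II)** $n$ is even and, after renumbering, the arcs are those of the cycle $1\to2\to\cdots\to n\to1$ together with $2\to1,\ 4\to3,\ \dots,\ n\to n-1$.

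First suppose that every arc joins partners, and let $1,2$ be partners. If a vertex $l$ were at distance two from $\{1,2\}$, through $k$, then $W[\{1,2,k,l\}]$ would have determinant $w_{12}w_{21}w_{kl}w_{lk}\ne0$. This violates (A) at $k$. So every other vertex is a partner of $1$ or $2$.

The Schur complement of $W[\{1,2\}]$ is nonzero, because the rank is at least three. Its diagonal is zero, because the principal minors of order three vanish. If its $(l,k)$ entry is nonzero, then $W[\{1,2,k,l\}]$ is irreducible of rank at least three. Minimality gives (I).

Next suppose that some arc does not join partners. By (B) and minimality, every cycle through such an arc visits all vertices. Number one such cycle $1\to\cdots\to n\to1$, with $n\to1$ the given arc. There is no arc $j\to k$ with $k>j+1$, since it would shorten the cycle. An arc $k\to j$ with $k>j+1$ therefore does not join partners. It lies on the cycle $j\to\cdots\to k\to j$, so it must be $n\to1$.

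The components of the graph of partners are thus paths of consecutive vertices. Suppose one has at least four vertices. If $n=4$ we have (I). If $n>4$, four consecutive vertices of it give a nonsingular tridiagonal submatrix that violates (A). If a component has odd size, the $n$-cycle gives the only nonzero term of $\det W$, and again (A) is violated. In the remaining case all components have two vertices, which is (II).

*Step 2: an identity.* In both cases we take $1,2$ to be partners. In case (I) we choose them so that each of $3,4$ has a partner among them. This is possible because a spanning tree is a path or a star. Scale the columns so that $w_{12}=-1$ and $w_{21}=1$.

For $s=(1,1,0,\dots,0)$, the eigenvalues of $WS$ are $\pm i$ and zeros. Apply Lemma 4.3 with

$$h_1=h_2=\xi,\qquad h_j=\delta\phi_j(\xi)\quad(j\ge3),$$

where the $\phi_j$ are chosen below. Normalize $q$ so that $(u^0_1,u^0_2)=(\cos t,\sin t)$.

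Since $W$ is quiet, $\epsilon=0$ for all small $\delta$, and so $\omega\dot u=Wx$. Each $x_j$ is a function of $u_j$, so $\langle x_j\dot u_j\rangle=0$. Therefore

$$\langle x_j\,(Wx)_j\rangle=0\quad\text{for every } j. \tag{4.11}$$

*Step 3: case (I).* By (A), $\det W=0$. The Schur complement of $W[\{1,2\}]$ is thus a nonzero singular $2\times2$ matrix with zero diagonal. We may assume that its only nonzero entry $\sigma$ is in position $(4,3)$.

Fact (B) applies to $W-\sigma e_4e_3^T$ and gives $x^T\Gamma Wx=\gamma_4\sigma x_3x_4$. By (4.11), $\langle x_3x_4\rangle=0$. Dividing by $\delta^2$ and letting $\delta\to0$, we obtain

$$\big\langle\Pi\phi_3(u^0_3)\;\Pi\phi_4(u^0_4)\big\rangle=0 .$$

For $k=3,4$ we have $\dot u^0_k=w_{k1}\cos t+w_{k2}\sin t\not\equiv0$. So $u^0_k=r_k\cos(t-\theta_k)$ with $r_k>0$. The choice $\phi_3=\phi_4=\xi$ gives $\cos(\theta_3-\theta_4)=0$. The choice $\phi_3=\phi_4=\xi^2$ gives $\cos2(\theta_3-\theta_4)=0$. These two equations are incompatible.

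*Step 4: case (II).* Choose

$$\phi_3=\xi+\xi^2,\qquad \phi_j=\xi\quad(3<j<n),\qquad \phi_n=\xi^2 .$$

Here $(Wx)_1=-x_2+w_{1n}x_n$ and $(Wx)_2=x_1$. Adding (4.11) for $j=1$ and $j=2$ gives $\langle u_1u_n^2\rangle=0$ for small $\delta\ne0$.

For $j\ge4$ we have

$$\omega\dot u_j=w_{j,j-1}x_{j-1}+w_{j,j+1}x_{j+1},$$

where the last term is absent for $j=n$. In the supremum norm, $\|x_k\|=O(|\delta|\,\|u_k\|)$ for $k\ge3$. All means are zero, so $M_j=\max_{k\ge j}\|u_k\|$ satisfies $M_j=O(|\delta|M_{j-1})$ for $j\geq4$. Hence $u_j=O(\delta^{j-3})$.

By induction on $j\geq3$, the functions $\delta^{3-j}u_j$ converge uniformly to functions $z_j$ of mean zero, with

$$z_3=-w_{32}\cos t,\qquad \dot z_4=w_{43}\Pi(z_3+z_3^2),\qquad \dot z_j=w_{j,j-1}z_{j-1}\quad(j\ge5).$$

The function $\Pi(z_3+z_3^2)$ is a combination of $\cos t$ and $\cos2t$ with both coefficients nonzero. It is integrated $n-3$ times, and $n-3$ is odd. So $z_n=\alpha\sin t+\beta\sin2t$ with $\alpha\beta\ne0$. Thus

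$$0=\lim_{\delta\to0}\delta^{6-2n}\langle u_1u_n^2\rangle=\langle z_n^2\cos t\rangle=\alpha\beta/2,$$

a contradiction. ∎

## 5 Classification

### 5.1 Equal Time Constants

The preceding propositions solve Problem 2.2.

**Theorem 5.1** *A real square matrix is quiet if and only if each of its blocks is of dual type or of planar type.*

**Proof :** The blocks of a quiet matrix are quiet. A block of order one is always of dual type. A larger block with a nonzero diagonal entry is of dual type by Corollary 2.5 and Proposition 4.5. Any other block is of planar type by Proposition 4.6.

Conversely, suppose (1.1) has a periodic trajectory. Choose a strong component on which it is nonconstant, while it is constant on all components upstream. The restriction to this component is a periodic trajectory for the corresponding block, with a different $d$. By Propositions 3.1 and 3.2, that block is of neither type. ∎

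For rational $W$ the criterion can be tested in polynomial time. Within a block, the ratios $w_{jk}/w_{kj}$ along a spanning tree determine the only candidate for $\Gamma$, up to a scalar.

### 5.2 Unequal Time Constants

**Corollary 5.2** *Suppose that* $W$ *is irreducible and has no zero diagonal entry. If* $(T,W)$ *is quiet, then* $\Gamma W=-Q$ *with* $\Gamma$ *nonsingular diagonal,* $Q$ *symmetric, and* $TQ+QT$ *positive semi-definite. The converse holds when* $TQ+QT$ *has the same rank as* $Q$.

**Proof :** Combine Corollary 2.5 with Propositions 4.4 and 3.1. ∎

We do not decide the case in which $TQ+QT$ is positive semi-definite but has smaller rank than $Q$.

The corollary tells how much mismatch of time constants a quadratic programming network tolerates. Let $W=-Q$ with $Q$ irreducible and positive definite, so that $\Gamma$ can only be a positive scalar. The network is quiet if $TQ+QT$ is positive definite, and is not quiet if this matrix has a negative eigenvalue. For two neurons with $q_{11}=q_{22}=1$, the threshold is

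$$|q_{12}|=\frac{2\sqrt{\tau_1\tau_2}}{\tau_1+\tau_2}.$$

### 5.3 Prescribed Activation Function

Unless the diagonal vanishes, the activation function need not be designed for the matrix.

**Proposition 5.3** *Suppose that*

**(i)** $W$ *is irreducible, has a nonzero diagonal entry, and is not of dual type, and*

**(ii)** $g'$ *takes both signs.*

*Then for some* $\kappa>0$ *and some* $d$, *the network (1.1) with activation function* $\kappa g$ *has a periodic trajectory.*

**Proof :** By Proposition 4.5, some $WS$ has an eigenvalue on neither axis. Replacing $s$ by $-s$ if necessary, we make its real part positive. Since $\chi_0$ is irreducible, a small perturbation of $s$ makes all nonzero eigenvalues simple. After shrinking $s$, assumption (ii) provides $b_j$ with $g'(b_j)=s_j$.

Among the eigenvalues with the same real part as the chosen one, take that with the largest imaginary part. Apply Lemma 4.3 with

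$$h_j(\xi,\delta)=\frac{g(b_j+\delta\xi)-g(b_j)}{\delta}.$$

For small $\delta\ne0$ we have $\epsilon>0$. After a change of time scale, $b+\delta u$ is the required trajectory, with $\kappa=1/\epsilon$. ∎

### 5.4 Symmetric Weights

Nothing has been claimed so far about the stability of the periodic trajectories. For symmetric weights we can obtain stable ones.

We use the following case of Hopf's theorem [12]. Let $\dot v=J(\mu)v+F(v,v,v)$, with $J$ smooth and $F$ symmetric and trilinear. Suppose that a simple pair $\pm i\omega$ crosses the imaginary axis transversally at $\mu=0$, while all other eigenvalues have negative real part. Let $q$ and $\ell^*$ be right and left eigenvectors for $i\omega$, with $\ell^*q=1$. If $\mathrm{Re}\,\ell^*F(q,q,\bar q)<0$, there is an attracting periodic trajectory for small $\mu$ of one sign.

**Proposition 5.4** *Suppose that*

**(i)** $W$ *is symmetric, irreducible, and has a nonzero diagonal entry, and*

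**(ii)** $W$ *is indefinite.*

*Then (1.1) has an attracting periodic trajectory for some bounded* $g$ *and some* $d$.

**Proof :** We first find $s$ such that $WS$ has a simple nonreal pair with positive real part, while all its other eigenvalues are real and nonpositive. It suffices to do this for a principal submatrix $A$ and to use zero slopes elsewhere.

If $W$ has a zero diagonal entry, irreducibility gives an indefinite $2\times2$ submatrix $A$ with one nonzero diagonal entry. Otherwise let $A$ be a minimal indefinite principal submatrix. Let $m$ be its order. Replacing $A$ and $S$ by their negatives if necessary, we may assume $a_{mm}>0$. We use the slopes $(-1,\dots,-1,t)$ with $t>0$.

Let $m=2$, so that $\det A<0$. If $a_{11}\ge0$, take $t$ slightly above $a_{11}/a_{22}$. If $a_{11}<0$, take $t=-a_{11}/a_{22}$. In both cases $AS$ has positive trace and negative discriminant.

Let $m\ge3$. Then all proper principal submatrices of $A$ are positive semi-definite, so by interlacing $A$ has exactly one negative eigenvalue. Let $A'$ be the leading submatrix of order $m-1$, and let $A''$ be the Schur complement of $a_{mm}$. Then $A''$ also has exactly one negative eigenvalue, say $-\lambda_0$. We have

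$$\det(\lambda I-AS)=\lambda\det(\lambda I+A')-t\,a_{mm}\det(\lambda I+A'').$$

So the positive eigenvalues of $AS$ are the solutions of

$$\frac1t=G(\lambda):=\frac{a_{mm}\det(\lambda I+A'')}{\lambda\det(\lambda I+A')}.$$

The function $G$ is negative on $(0,\lambda_0)$, positive beyond $\lambda_0$, and tends to zero at infinity. It attains its maximum at some $\lambda_1>0$. Take $1/t$ slightly above this maximum. Then $AS$ has no positive eigenvalue, but it has an eigenvalue near $\lambda_1$, which must be nonreal.

Moreover, $AS$ is self-adjoint for the Hermitian form $x^*Sy$, which has one positive square. The generalized eigenspaces belonging to the open upper half-plane span an isotropic subspace, whose dimension is therefore at most one. So the nonreal pair is unique and simple.

Now scale $s$ so that the pair is $1\pm i\omega$. The eigenvalue $\lambda=1+i\omega$ is homogeneous of degree one in $s$, so $\sum_js_j\partial_j\lambda=\lambda$. Hence $\beta=\mathrm{Re}\,\partial_j\lambda\ne0$ for some $j$. Take $d=0$ and

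$$g_j(\xi)=(s_j+\mu)\xi-\beta\xi^3,\qquad g_k(\xi)=s_k\xi\quad(k\ne j).$$

The crossing is transversal. Since $\partial_j\lambda=(\ell^*We_j)q_j$, we have $q_j\neq0$ and

$$\mathrm{Re}\,\ell^*F(q,q,\bar q)=-\beta^2|q_j|^2<0 .$$

Hopf's theorem gives an attracting periodic trajectory. Finally, merge the $g_k$ into one bounded function as in Lemma 2.4. Near the trajectory this only translates the vector field. ∎

## 6 Relationship to Known Results

### 6.1 Neural Networks

Exact conditions on the weights have been sought mainly for increasing activation functions and within special classes of matrices. Forti, Manetti and Marini [6] showed that a symmetric network has a globally stable equilibrium for all sigmoids and inputs exactly when $W$ is negative semi-definite. Di Marco, Forti and Tesi [5] found stable limit cycles near a class of symmetric matrices. Theorem 5.1 concerns a different property, since it allows many equilibria and arbitrary slopes, and it places no restriction on $W$.

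Sufficiency for the dual type is essentially due to Adler and Verma [1]. The same mechanism underlies the theory of counterclockwise systems [3]. The converse theorems of [11] concern linear robust stability against classes of negative imaginary systems, whereas the uncertainty here is static, diagonal and nonlinear.

### 6.2 Principal Minors

Hershkowitz, Mehrmann and Schneider [8] proved that sign symmetry of all diagonal shifts of an irreducible matrix forces diagonal similarity to a Hermitian matrix. Al Ahmadieh and Vinzant [2] proved that a real stable multi-affine polynomial with a determinantal representation has a Hermitian one. They work with factorizations of the products that appear here as $C_{jk}C_{kj}$.

Step 3 of Proposition 4.4 is an argument of this kind, and we claim no novelty for it. The nonvanishing in Lemma 4.1 goes back to Hartfiel and Loewy [7]. Proposition 4.4 adds the passage from absence of oscillation to sign symmetry and to the inequality involving $T$.

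### 6.3 Kalman's Problem

Kalman [10] asked whether the stability of all linearizations of a feedback system implies its global stability. It does not, and perturbing a harmonic oscillator is an established way to find the hidden oscillations responsible [13]. Section 4.2 uses that idea.

Our results settle the analogous question for periodic trajectories of (1.1) with unrestricted slopes. Suppose that $W$ is irreducible and that no Jacobian $-I+WS$ has a nonzero imaginary eigenvalue. By scaling $S$, this is assumption (ii) of Proposition 4.5. Then $W$ is quiet unless it has zero diagonal and rank at least three. In that case, which (4.10) shows can occur, some activation function and input produce a periodic trajectory.
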